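# Sup-Norm Error of Convex-Regularized Regression under Rotationally Invariant Designs: An Exact Comparison Theorem for Haar Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the $\ell_\infty$ error of convex-regularized least squares under proportional asymptotics, for right-rotationally invariant designs with bounded spectrum and non-vanishing noise. The main tool is an analogue of Gordon's comparison theorem for Haar matrices. We show that the minimizer of a smooth, strongly convex function over the graph of a Haar matrix has, outside an explicit degenerate event, exactly the law of a reweighted cone program driven by two random unit vectors. We apply this to any convex penalty whose state evolution equations have a nondegenerate solution. The penalty need not be smooth, separable or strongly convex. The whole estimator lies within Euclidean distance $O_P(1/n)$ of a proximal estimator in the Gaussian sequence model with two concentrated random parameters. We verify the nondegeneracy condition for ridge regression and for the Lasso with penalty level of order $n^{-1/2}$. For this Lasso we obtain the sharp $\ell_\infty$ constant for every $\ell_2$-bounded signal and, when the noise variance is known, simultaneous confidence intervals with asymptotically exact coverage.

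## 1 Introduction

Consider the linear model
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\beta_0\in\mathbb R^p$ and $p/n\to\gamma\in(0,\infty)$. A dense $\beta_0$ cannot be estimated consistently in $\ell_2$, but it can be in $\ell_\infty$. Liu, Mukherjee, Mukherjee and Wang [10] computed the sharp $\ell_\infty$ error of ridge regression, least squares and a moment estimator under isotropic Gaussian designs. They found phase transitions driven by the largest coordinates of $\beta_0$. Their motivating problem was the $\ell_\infty$ error of general convex-regularized estimators, where no closed form is available.

The obstacle is one of resolution. Mean-field theory approximates the estimator by a denoiser applied to $\beta_0$ plus Gaussian noise. A single coordinate fluctuates at scale $n^{-1/2}$, and the maximum error is typically of order $\sqrt{\log p/n}$. A Euclidean approximation identifies this maximum only if its total error, over all $p$ coordinates, is smaller than that.

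For Gaussian designs, the convex Gaussian min-max theorem [7, 19] gives errors of about $n^{-1/4}$ for the Lasso [3], and non-asymptotic message passing reaches about $n^{-1/3}$ [8]. Reeves [15] reaches the single-coordinate scale for a bounded number of iterations of a first-order method. Bellec and Zhang [2] prove asymptotic normality of one-dimensional projections of debiased estimators.

Less is known for right-rotationally invariant designs, which allow a general spectrum and dependent observations. Gordon's theorem does not apply to them, apart from special cases that reduce to Gaussian matrices [18]. The existing theory runs through vector approximate message passing [14, 5]. It describes minimizers with separable penalties, chiefly through the empirical distribution of their coordinates [6, 9, 17]. That corresponds to a Euclidean error of $o(1)$.

We give a comparison theorem for this class of designs and use it to reach the required resolution. Our contributions are as follows.

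1. **An exact comparison for Haar matrices** (Theorem 3.1). For smooth, strongly convex objectives, the constraint $v=Oh$ can be replaced by two second-order cone constraints, at the cost of an explicit likelihood ratio. The identity holds in every dimension $p\ge3$, on the event that the minimizer and its gradient are not collinear.
2. **A whole-vector Gaussian approximation** (Theorem 3.2). For any convex penalty with a nondegenerate state evolution solution, the Euclidean error is $O_P(1/n)$ with random scalar parameters. It is $O_P(n^{-1/2})$ with the parameters of an exact solution.
3. **Sharp $\ell_\infty$ asymptotics** for the same penalties (Theorem 3.3). We verify the condition on the penalty for ridge regression and the Lasso (Theorem 3.4).
4. **Simultaneous confidence intervals** from the debiased Lasso, when the noise variance is known (Theorem 3.5).

## 2 Problem Formulation and Preliminaries

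Write the model as $\mathbf y=\mathbf X\beta_0+\boldsymbol\varepsilon$. Put $\gamma_n=p/n$ and $r_n=\sqrt{2\log p/n}$. Unmarked norms are Euclidean or operator norms, and $P_z^\perp$ is the projection onto the orthogonal complement of $z$. The letters $c,C$ denote positive constants that do not depend on $n$. All other objects may depend on $n$.

**Assumption 1.** We have $\gamma_n\to\gamma\in(0,\infty)$ and $\mathbf X=\mathbf X_0O$, where $O$ is Haar distributed on the orthogonal group and $\mathbf X_0,\boldsymbol\varepsilon$ are deterministic. With
$$W=\mathbf X_0^\top\mathbf X_0/n,\qquad q=\mathbf X_0^\top\boldsymbol\varepsilon/n,$$
we assume

(i) $\|W\|\le C$ and $\operatorname{tr}W\ge cp$;

(ii) $\|\boldsymbol\varepsilon\|^2\le Cn$ and $\|q\|\ge c$.

Random $\mathbf X_0$ and $\boldsymbol\varepsilon$, independent of $O$, are handled by conditioning. For i.i.d. centered noise with positive variance and finite fourth moment, independent of the design, (ii) follows from (i) with probability tending to one.

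Subject to (i), the assumption covers isotropic Gaussian designs, Gaussian designs with correlated rows, products of Gaussian matrices, and partial Haar matrices. It also covers Gaussian rows whose covariance has a uniformly random eigenbasis. By Cauchy–Schwarz, it implies $\|q\|\le C$ and $q^\top Wq\ge c$.

**Stieltjes transforms.** For $b>0$ let $m_k(b)=p^{-1}\operatorname{tr}(W+b)^{-k}$. These quantities are observable, because $W$ has the same spectrum as $\mathbf X^\top\mathbf X/n$.

### 2.1 Estimators

Let $R:\mathbb R^p\to(-\infty,\infty]$ be proper, closed and convex. Define
$$\widehat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1{2n}\|\mathbf y-\mathbf X\beta\|^2+R(\beta)\Big\},\qquad \widehat w=\frac1n\mathbf X^\top(\mathbf y-\mathbf X\widehat\beta).$$
If there are several minimizers, we take the one of least norm. Let $\operatorname{prox}_{R/a}(x)=\operatorname{argmin}_\beta\{\frac a2\|\beta-x\|^2+R(\beta)\}$. This map is 1-Lipschitz, and the optimality condition $\widehat w\in\partial R(\widehat\beta)$ reads
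$$\widehat\beta=\operatorname{prox}_{R/a}(\widehat\beta+\widehat w/a)\qquad\text{for every }a>0.\tag{2.1}$$

### 2.2 The sequence model

Given $a_*,b_*,\tau_*>0$ and $Z\sim\mathcal N(0,\mathbf I_p)$, put
$$\beta^{\rm seq}=\operatorname{prox}_{R/a_*}\big(\beta_0+\tau_*Z/\sqrt n\big),\qquad t_*=\frac{a_*}{a_*+b_*},$$
$$u_1=t_*\tau_*\sqrt{\gamma_n},\qquad u_2=\big(\mathbb E\|\beta^{\rm seq}-\beta_0-t_*\tau_*Z/\sqrt n\|^2\big)^{1/2}.$$
The state evolution equations of [14, 6, 9], written at finite $n$, are
$$m_1(b_*)=\frac1{a_*+b_*},\qquad \frac{\mathbb E\langle\beta^{\rm seq}-\beta_0,Z\rangle}{\sqrt p}=u_1,\tag{2.2}$$
$$u_1^2=\|(W+b_*)^{-1}q\|^2+\{(a_*+b_*)^2m_2(b_*)-1\}\,u_2^2.\tag{2.3}$$
By Stein's lemma, the second equation in (2.2) says that $\beta^{\rm seq}$ has $t_*p$ degrees of freedom.

**Assumption 2.** There are deterministic $a_*,b_*,\tau_*$ and a sequence $\delta_n\to0$ with $\delta_n\ge p^{-1/2}$ such that (2.2) and (2.3) hold up to $O(\delta_n)$, and $a_*,b_*,\tau_*,u_2\in[c,C]$.

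For an exact solution we take $\delta_n=p^{-1/2}$.

## 3 Theoretical Analysis

### 3.1 An exact comparison theorem for Haar matrices

The error $h=\widehat\beta-\beta_0$ minimizes $\psi(h,Oh)$, where
$$\psi(h,v)=R(\beta_0+h)+\tfrac12v^\top Wv-q^\top v.\tag{3.1}$$
In this subsection, $\psi$ is *any* smooth, strongly convex function on $\mathbb R^p\times\mathbb R^p$. We write $w=\nabla_h\psi$ and $g=\nabla_v\psi$. Let $z,\xi$ be independent and uniform on the unit sphere $\mathbb S^{p-1}$. We compare the two problems
$$\min\ \psi(h,v)\quad\text{subject to}\quad v=Oh,\tag{P}$$
$$\min\ \psi(h,v)\quad\text{subject to}\quad \|P_z^\perp h\|\le\langle\xi,v\rangle,\quad\|P_\xi^\perp v\|\le\langle z,h\rangle.\tag{A}$$
Both are convex. Denote their solutions by $(\widehat h,\widehat v)$ and $(\widetilde h,\widetilde v)$.

Call $(z,\xi)$ *regular* if there are orthonormal pairs $(e_1,e_2)$ and $(e_1',e_2')$, with $e_1=z$ and $e_2'=\xi$, and numbers $x_1,x_2,a,b>0$, such that at the solution of (A)
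$$\begin{aligned}h&=x_1e_1+x_2e_2,& w&=bx_1e_1-ax_2e_2,\\ v&=x_1e_1'+x_2e_2',& g&=-bx_1e_1'+ax_2e_2'.\end{aligned}\tag{3.2}$$
These are the Karush–Kuhn–Tucker conditions with both constraints active and multipliers $ax_2$ and $bx_1$. In particular, any point satisfying (3.2) solves (A).

At a regular point, set $U=(e_1,e_2)$, $V=(e_1',e_2')$ and
$$t=\frac a{a+b},\qquad s=t\,\frac{x_2}{x_1}+(1-t)\frac{x_1}{x_2}.$$
Let $U^\perp,V^\perp$ be the orthogonal complements of the two planes. On $U^\perp\times V^\perp$, let $N=aI\oplus bI$, and let $S$ be the positive definite matrix of the quadratic form
$$(k,l)\longmapsto\min_{\omega\in\mathbb R^2}\ (U\omega+k,\,V\omega+l)^\top\,\nabla^2\psi\,(U\omega+k,\,V\omega+l).$$
Finally, let $K$ be a sum of independent Bernoulli variables whose success probabilities are the eigenvalues of $N^{1/2}(S+N)^{-1}N^{1/2}$.

**Theorem 3.1** (Exact comparison). *Let $p\ge3$ and let $\psi$ be smooth and strongly convex. Let $\mathcal E$ be the event that $\widehat h$ and $\nabla_h\psi(\widehat h,\widehat v)$ are linearly independent. For every Borel $f\ge0$,*
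$$\mathbb E\big[f(\widehat h,\widehat v)\mathbf 1_{\mathcal E}\big]=\mathbb E\big[f(\widetilde h,\widetilde v)\,\Lambda\big],$$
*where $\Lambda=0$ off the regular set, and on it*
$$\Lambda=\sqrt{2\pi}\;\mathbb E\|Z\|\cdot s\cdot\mathbb P(K=p-2\mid z,\xi).$$

*Remark 1* (A Gordon-type inequality). Let $\kappa$ be the angle between $h$ and $w$. The proof shows $s\le1/\sin\kappa$. Hence, for every Borel set $A$ and every $\epsilon>0$,
$$\mathbb P\big((\widehat h,\widehat v)\in A,\ \sin\kappa\ge\epsilon\big)\le\epsilon^{-1}\sqrt{2\pi p}\;\mathbb P\big((\widetilde h,\widetilde v)\in A\big).$$
This controls arbitrary events about the minimizer, including both tails of the optimal value.

### 3.2 Gaussian approximation of the whole estimator

**Theorem 3.2** (Strong coupling). *Under Assumptions 1 and 2, $\widehat\beta$ exists with probability tending to one. On an extension of the probability space there are $Z\sim\mathcal N(0,\mathbf I_p)$ and random scalars $\widehat a=a_*+O_P(\delta_n)$, $\widehat\tau=\tau_*+O_P(\delta_n)$ such that*
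$$\Big\|\widehat\beta+\frac{\widehat w}{\widehat a}-\beta_0-\frac{\widehat\tau Z}{\sqrt n}\Big\|=O_P(1/n).\tag{3.3}$$
*Moreover,*
$$\big\|\widehat\beta-\operatorname{prox}_{R/\widehat a}(\beta_0+\widehat\tau Z/\sqrt n)\big\|=O_P(1/n),\qquad\|\widehat\beta-\beta^{\rm seq}\|=O_P(\delta_n).$$

The total error in (3.3) is smaller than the fluctuation of a single coordinate by a factor $\sqrt n$. The scalars $\widehat a,\widehat\tau$ need not be independent of $Z$.

**Proof technique.** Theorem 3.1 is a change of variables on the orthogonal group. It is in the spirit of kinematic formulas [16] and of Kac–Rice computations for empirical risks [1]. The averaged determinant that appears is a block version of the finite free convolution of [11].

For Theorem 3.2 we write $\mathbb P(K=p-2)$ as a Fourier integral. To leading order, its integrand is Ramer's density [13] for a nonlinear Gaussian shift, evaluated at an imaginary step size. Integration by parts then shows that the weight $\Lambda$ displaces the Gaussian measure essentially along one direction field. That displacement is absorbed by $\widehat a$ and $\widehat\tau$.

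### 3.3 Sup-norm limits

**Theorem 3.3** (General penalties). *Under Assumptions 1 and 2,*
$$\|\widehat\beta-\beta_0\|_\infty=\mathbb E\|\beta^{\rm seq}-\beta_0\|_\infty+O_P(\delta_n).$$
*If $R$ is separable, then under the coupling of Theorem 3.2,*
$$\|\widehat\beta-\beta^{\rm seq}\|_\infty=O_P(\delta_n)\big(r_n+\|\beta^{\rm seq}-\beta_0\|_\infty\big).$$

For an exact solution of (2.2) and (2.3), the first formula gives the sharp constant whenever the error is of larger order than $n^{-1/2}$.

**Theorem 3.4** (Lasso and ridge). *Let Assumption 1 hold, let $\|\beta_0\|\le C$, and fix $\lambda>0$. In each case below, Assumption 2 holds with $\delta_n=p^{-1/2}$.*

*(a) If $R(\beta)=\lambda\|\beta\|_1/\sqrt n$, then*
$$\|\widehat\beta-\beta_0\|_\infty=\tau_*r_n+O_P(n^{-1/2}).$$

*(b) If $R(\beta)=\lambda\|\beta\|^2/2$ and $\|\beta_0\|\ge c$, then*
$$\|\widehat\beta-\beta_0\|_\infty=\mathbb E\big\|\lambda m_1(\lambda)\beta_0-\tau_\lambda Z/\sqrt n\big\|_\infty+O_P(n^{-1/2}),$$
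*where $\gamma_n\tau_\lambda^2=\|(W+\lambda)^{-1}q\|^2+\lambda^2\{m_2(\lambda)-m_1(\lambda)^2\}\|\beta_0\|^2$.*

*Remark 2* (Phase transitions). Suppose that $p^{\rho+o(1)}$ coordinates of $\beta_0$ have magnitude $(c_0+o(1))r_n$ and that the others are uniformly $o(r_n)$. Then (b) gives the constant
$$\max\{\tau_\lambda,\ \lambda m_1(\lambda)c_0+\tau_\lambda\sqrt\rho\}.$$
For the Marchenko–Pastur law, $m_2-m_1^2=\gamma m_1^2(m_1-\lambda m_2)$. With i.i.d. noise of variance $\sigma^2$, this gives $\tau_\lambda^2\to(m_1-\lambda m_2)(\sigma^2+\lambda^2m_1^2\|\beta_0\|^2)$, in agreement with [10, Theorem 3.3]. By (a), the Lasso has no such transition. It keeps the rate $r_n$ for strong signals, where the ridge error is of order $\|\beta_0\|_\infty$.

**Uniform confidence interval construction.** Li and Sur [9] introduced debiasing for rotationally invariant designs. We show that a correction of their type supports simultaneous inference. For the Lasso, let $\check t=\|\widehat\beta\|_0/p$ and let $\check b$ solve $1-bm_1(b)=\check t$. With $m_1,m_2$ evaluated at $\check b$, put
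$$\check a=\frac1{m_1}-\check b,\qquad\check k=\frac{m_2}{m_1^2}-1,\qquad\check\tau^2=\frac{\check a^2\sigma^2\gamma_n(m_1-\check bm_2)+\check k\|\widehat w\|^2}{\gamma_n\check t^2(\check a^2+\check k\check b^2)}.$$

**Theorem 3.5** (Simultaneous coverage). *Let the design satisfy Assumption 1(i), and let $\|\beta_0\|\le C$. Let the errors be independent of $O$ and i.i.d. from a fixed law with mean zero, known variance $\sigma^2>0$ and finite fourth moment. For the Lasso of Theorem 3.4(a), the quantities above are defined with probability tending to one, and*
$$\sup_{x\ge0}\Big|\mathbb P\Big(\|\widehat\beta+\widehat w/\check a-\beta_0\|_\infty\le\frac{\check\tau x}{\sqrt n}\Big)-\{2\Phi(x)-1\}^p\Big|\longrightarrow0.$$

Thus, if $\{2\Phi(x)-1\}^p=1-\alpha$, the intervals $\widehat\beta_j+\widehat w_j/\check a\pm\check\tau x/\sqrt n$ cover all coordinates with probability tending to $1-\alpha$. Neither sparsity nor knowledge of a population covariance is required.

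## 4 Conclusion

Convex optimization over the graph of a Haar matrix admits an exact auxiliary problem. For rotationally invariant designs, this makes state evolution accurate enough to describe all coordinates of a convex-regularized estimator at once.

The asymptotic results have limits. They concern squared loss and bounded spectra, and they do not cover a fixed anisotropic covariance. Assumption 2 excludes the ridgeless limit and ordinary least squares. It also excludes estimators with $o(p)$ degrees of freedom, such as the Lasso at penalty level $\sqrt{\log p/n}$.

## References

[1] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

[2] P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *The Annals of Statistics*, 51, 2023.

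[3] M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *The Annals of Statistics*, 51, 2023.

[4] L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.

[5] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter. Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis. In *NeurIPS*, 2018.

[6] C. Gerbelot, A. Abbara, and F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. In *COLT*, 2020.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

[8] G. Li and Y. Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923, 2024.

[9] Y. Li and P. Sur. Spectrum-aware debiasing: A modern inference framework with applications to principal components regression. arXiv:2309.07810, 2023.

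[10] L. Liu, D. Mukherjee, R. Mukherjee, and Z. J. Wang. Sup-norm error under proportional asymptotics: Phase transitions under linear regression. In *NeurIPS*, 2026.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava. Finite free convolutions of polynomials. *Probability Theory and Related Fields*, 182, 2022.

[12] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[13] R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15, 1974.

[14] S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.

[15] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

[16] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[17] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

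[18] C. Thrampoulidis and B. Hassibi. Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values. In *ISIT*, 2015.

[19] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

[20] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## A Proof of Theorem 3.1

Put $\ell=p-2$. At a regular point the constraints of (A) are smooth with independent gradients, the multipliers are positive, and the Lagrangian has a positive definite Hessian. By the implicit function theorem, the regular set is open and all quantities in (3.2) are smooth on it.

### A.1 A bijection

Given a regular pair $(z,\xi)$ and an isometry $Q:U^\perp\to V^\perp$, let $O$ be the orthogonal matrix that satisfies $OU=V$ and equals $Q$ on $U^\perp$. By (3.2), $v=Oh$ and $w+O^\top g=0$, so $(h,v)$ solves (P). Also $h$ and $w$ are independent. We claim that
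$$\Theta:(z,\xi,Q)\longmapsto(O,t)$$
is a bijection onto $\mathcal E\times(0,1)$.

Fix $O\in\mathcal E$. It determines $h,w$ and their angle $\kappa\in(0,\pi)$. The frames $U$ compatible with (3.2) are those in which
$$U^\top h=\|h\|(\cos\phi,\sin\phi),\qquad U^\top w=\|w\|(\cos\phi',-\sin\phi'),$$
with $\phi,\phi'\in(0,\pi/2)$ and $\phi+\phi'=\kappa$. For such a frame,
$$t=\frac{\cos\phi\sin\phi'}{\sin\kappa}=\frac12+\frac{\sin(\phi'-\phi)}{2\sin\kappa},\qquad\Big|\frac{dt}{d\phi}\Big|=\frac{\cos(\phi'-\phi)}{\sin\kappa}=s.\tag{A.1}$$
The difference $\phi'-\phi$ ranges over $|\phi'-\phi|<\min(\kappa,\pi-\kappa)$, so $t$ takes each value in $(0,1)$ exactly once. Thus $(O,t)$ determines $U$, and then $z=e_1$, $\xi=Oe_2$ and $Q$. This proves the claim.

### A.2 The Jacobian

Let $x=(x_1,x_2)$ and $x^\circ=(bx_1,-ax_2)$, so that $h=Ux$, $v=Vx$, $w=Ux^\circ$ and $g=-Vx^\circ$. Let $\Omega$ be the rotation of $\mathbb R^2$ by $\pi/2$, and write $U^\top dU=\alpha_1\Omega$ and $V^\top dV=\alpha_2\Omega$. A subscript $\perp$ denotes projection onto $U^\perp$ or $V^\perp$, as appropriate. Then $(\alpha_1,dz_\perp)$ and $(\alpha_2,d\xi_\perp)$ are orthonormal coordinates on the tangent spaces of the two spheres.

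Differentiating (3.2), with $\alpha=\alpha_1-\alpha_2$, gives
$$U^\top dh-V^\top dv=\alpha\Omega x,\qquad U^\top dw+V^\top dg=\alpha\Omega x^\circ,\tag{A.2}$$
$$dw_\perp+a\,dh_\perp=(a+b)x_1\,dz_\perp,\qquad dg_\perp+b\,dv_\perp=(a+b)x_2\,d\xi_\perp.\tag{A.3}$$

Give the orthogonal group the invariant metric in which the above-diagonal entries of $O^\top dO$ are orthonormal. Its volume is then $|\mathbb S^{p-1}||\mathbb S^{p-2}|$ times the volume of the set of isometries $Q$. Since $OU=V$, orthonormal coordinates for $dO$ are
$$\langle e_2',dO\,e_1\rangle=-\alpha,\qquad\Xi=(dO\,U)_\perp=(dV)_\perp-Q(dU)_\perp,$$
and the block of $dO$ from $U^\perp$ to $V^\perp$. Varying $Q$ alone changes only this last block, isometrically.

Now restrict to variations with $\alpha=0$. By (A.2), $(dh,dv)=(U\omega+dh_\perp,V\omega+dv_\perp)$, where $\omega$ satisfies the first-order condition in the definition of $S$. Hence $(dw_\perp,dg_\perp)=S(dh_\perp,dv_\perp)$, and (A.3) becomes
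$$(S+N)(dh_\perp,dv_\perp)=(a+b)(x_1dz_\perp,\ x_2d\xi_\perp).\tag{A.4}$$
With $\Gamma=\binom IQ$, we also have
$$\Xi x=dv_\perp-Q\,dh_\perp,\qquad\Xi x^\circ=-Q\,\Gamma^\top S(dh_\perp,dv_\perp).\tag{A.5}$$
Substituting $dv_\perp=Q\,dh_\perp+\Xi x$ shows that the map $(dh_\perp,dv_\perp)\mapsto(\Xi x,\Xi x^\circ)$ has determinant $\pm\det(\Gamma^\top S\Gamma)$. Also $|\det(x,x^\circ)|=(a+b)x_1x_2$. So the map $(dz_\perp,d\xi_\perp)\mapsto\Xi$ has absolute determinant
$$\frac{\{(a+b)^2x_1x_2\}^\ell}{\det(S+N)}\cdot\frac{\det(\Gamma^\top S\Gamma)}{\{(a+b)x_1x_2\}^\ell}.$$

If in addition $dz_\perp=d\xi_\perp=0$, then (A.4) forces $dh=dv=0$. Both frames then rotate in place, $\Xi=0$, and $|dt|=s|\alpha_1|$ by (A.1).

The differential of $\Theta$ is therefore block triangular with respect to the inputs $\alpha$, $(dz_\perp,d\xi_\perp)$, $\alpha_1$, $dQ$. Consequently
$$|\det D\Theta|=s\,(a+b)^\ell\,\frac{\det(\Gamma^\top S\Gamma)}{\det(S+N)}.\tag{A.6}$$

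### A.3 Averaging

Let $\Delta_k$ be the coefficient of $a^kb^{\ell-k}$ in the polynomial $\det(S+aI\oplus bI)$, with $S$ held fixed. It is the sum of the principal minors of $S$ that use $\ell-k$ indices from the first block and $k$ from the second. It depends only on $(h,v)$ and not on $t$, because $(h,v)$ determines both planes and the isometry $VU^\top$.

Expand $\det(\Gamma^\top S\Gamma)$ by the Cauchy–Binet formula. Up to sign, the maximal minors of $\Gamma$ are the minors of $Q$ of all sizes. For Haar $Q$, distinct minors are orthogonal in $L^2$, as one sees by flipping the sign of a row or a column. A $k\times k$ minor has second moment $\binom\ell k^{-1}$, because the squared minors on a fixed set of rows sum to one. Hence
$$\mathbb E_Q\det(\Gamma^\top S\Gamma)=\sum_{k=0}^\ell\binom\ell k^{-1}\Delta_k=:\bar\Delta>0.$$

By the beta integral, $\pi(t)=(\ell+1)\bar\Delta^{-1}\sum_k\Delta_kt^k(1-t)^{\ell-k}$ is a probability density on $(0,1)$. Insert $1=\int_0^1\pi(t)\,dt$ into $\mathbb E[f(\widehat h,\widehat v)\mathbf 1_{\mathcal E}]$, change variables using (A.6), and average over $Q$. The result is $\mathbb E[f(\widetilde h,\widetilde v)\Lambda]$ with
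$$\Lambda=(p-1)\frac{|\mathbb S^{p-1}|}{|\mathbb S^{p-2}|}\cdot s\cdot\frac{\sum_k\Delta_ka^kb^{\ell-k}}{\det(S+N)}.$$
The constant in front equals $\sqrt{2\pi}\,\mathbb E\|Z\|$. The last fraction is the coefficient of $u^\ell$ in $\det(S+uN)/\det(S+N)=\mathbb E[u^K\mid z,\xi]$. ∎

## B Proof of Theorem 3.2

### B.1 Reduction to the smooth case

Replace $R$ by a mollified Moreau envelope of $R$ plus $\epsilon\|\beta\|^2/2$, and replace $W$ by $W+\epsilon'I$. Fix $n$. Let the smoothing parameters and $\epsilon'$ tend to zero, and then let $\epsilon\to0$. For each $O$, the minimizer converges to the least-norm minimizer of the original problem, or diverges if there is none. The proximal maps converge pointwise and are 1-Lipschitz, so the moments in Section 2.2 converge too.

For each $n$ we can therefore choose an approximation, with $\epsilon'\le n^{-2}$, that has two properties:

- It changes (2.2), (2.3) and $u_2$ by at most $n^{-2}$.
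- With probability at least $1-1/n$, its minimizer is within $n^{-2}$ of $\widehat\beta$ when $\widehat\beta$ exists, and at distance at least $n$ from $\beta_0$ otherwise.

We show below that the error of the approximating minimizer is $O_P(1)$. It therefore suffices to treat the case in which (3.1) is smooth and strongly convex. No constant below depends on the size of $A:=\nabla^2R(\beta_0+h)\succeq0$.

### B.2 Stability of the auxiliary problem

Regard the solution of (A) as a function of $(z,\xi,q)$. For $M\ge\max(1,\|W\|)$, call this triple *$M$-good* if it is regular, $x_1,x_2,a,b\in[1/M,M]$, and $V^\top WV\succeq I/M$.

**Lemma 1.** *At $M$-good points, the derivatives of $h,v,U,V,x_1,x_2,a,b$ with respect to $(z,\xi,q)$ have norm at most $C_M$. Every point within distance $c_M$ of an $M$-good point is $2M$-good.*

*Proof.* Take a variation with $\|dz\|+\|d\xi\|+\|dq\|\le1$. Relations (A.2) and (A.3) still hold, now with $dw=A\,dh$ and $dg=W\,dv-dq$. By (A.2), the contribution of the two planes to $\langle dh,dw\rangle+\langle dv,dg\rangle$ is
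$$\alpha\langle V^\top dv,\Omega x^\circ\rangle-\alpha\langle\Omega x,V^\top dg\rangle+\alpha^2\langle x,x^\circ\rangle.$$
This is at most $C(1+\|dv\|)$. Using (A.3) for the remaining part, and discarding $\langle dh,A\,dh\rangle\ge0$, we get
$$\langle dv,W\,dv\rangle+a\|dh_\perp\|^2+b\|dv_\perp\|^2\le C(1+\|dv\|+\|dh_\perp\|).$$
Goodness gives $\|V^\top dv\|^2\le2M\langle dv,W\,dv\rangle+2M^2\|dv_\perp\|^2$. So the left side above is at least $c(\|dv\|^2+\|dh_\perp\|^2)$. Hence $dv$ and $dh_\perp$ are bounded. Then $dg$ is bounded, and so is $dh$ by (A.2). The other bounds follow from
$$x_1=\langle z,h\rangle,\quad x_2=\langle\xi,v\rangle,\quad e_2=\frac{h-x_1z}{x_2},\quad e_1'=\frac{v-x_2\xi}{x_1},\quad a=\frac{\langle g,\xi\rangle}{x_2},\quad b=-\frac{\langle g,e_1'\rangle}{x_1}.$$

For the second claim, follow a shortest path from the $M$-good point. While the path is $2M$-good, these quantities change by $O(C_{2M}c_M)$, so for small $c_M$ the path is in fact $\frac32M$-good. Relations (3.2) pass to limits and the regular set is open. So the path never leaves the $2M$-good set. ∎

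Let $G=(Z,Z')\sim\mathcal N(0,\mathbf I_{2p})$, and set $z=Z/\|Z\|$ and $\xi=Z'/\|Z'\|$.

**Lemma 2.** *For some constant $M$, the triple $(z,\xi,q)$ is $M$-good with probability tending to one, and*
$$(x_1,x_2,a,b)=(u_1,u_2,a_*,b_*)+O_P(\delta_n).$$

*Proof.* We construct an exact solution of (A) for a slightly different $q$.

Let $\bar h=\beta^{\rm seq}-\beta_0$. It is $\tau_*/\sqrt n$-Lipschitz in $Z$, and $\mathbb E\|\bar h\|^2\le C$. By the Gaussian Poincaré inequality, both $\langle\bar h,Z\rangle/\sqrt p$ and $\|\bar h-t_*\tau_*Z/\sqrt n\|$ have variance $O(1/p)$. With (2.2), this gives
$$\bar h=\bar x_1z+\bar x_2\bar e_2,\qquad\bar x_i=u_i+O_P(\delta_n),$$
for a unit vector $\bar e_2\perp z$. The optimality condition of the proximal map gives
$$\nabla R(\beta_0+\bar h)=a_*(\tau_*Z/\sqrt n-\bar h)=\bar b\bar x_1z-a_*\bar x_2\bar e_2,\qquad\bar b=b_*+O_P(\delta_n).$$

Next let $v^*=(W+b_*)^{-1}\{q+(a_*+b_*)u_2\xi\}$. Linear and quadratic forms in $\xi$ of bounded norm lie within $O_P(p^{-1/2})$ of their means. So (2.2) and (2.3) give
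$$\langle\xi,v^*\rangle=u_2+O_P(\delta_n),\qquad\|v^*\|^2=u_1^2+u_2^2+O_P(\delta_n).$$
Let $\bar e_1'$ be the unit vector along $P_\xi^\perp v^*$, and put
$$\bar v=\bar x_1\bar e_1'+\bar x_2\xi,\qquad\bar g=-\bar b\bar x_1\bar e_1'+a_*\bar x_2\xi,\qquad\bar q=W\bar v-\bar g.$$
Then $\bar v=v^*+O_P(\delta_n)$. Also $Wv^*-q=(a_*+b_*)u_2\xi-b_*v^*=\bar g+O_P(\delta_n)$. Hence $\|\bar q-q\|=O_P(\delta_n)$, and $(\bar h,\bar v)$ satisfies (3.2) for $(z,\xi,\bar q)$.

It remains to bound $W$ below on the span of $v^*$ and $\xi$. Uniformly over $k_1^2+k_2^2=1$, the value of its quadratic form at $k_1v^*+k_2\xi$ is
$$k_1^2\,q^\top W(W+b_*)^{-2}q+\frac1p\operatorname{tr}\Big[W\big\{k_1(a_*+b_*)u_2(W+b_*)^{-1}+k_2\big\}^2\Big]+o_P(1).$$
This is at least $ck_1^2+c(|k_2|-C|k_1|)_+^2+o_P(1)$, which is bounded away from zero. So $(z,\xi,\bar q)$ is good, for a fixed constant, with probability tending to one. Lemma 1 finishes the proof. ∎

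### B.3 The likelihood ratio

Let $\mathcal G\subset\mathbb R^{2p}$ be the set on which $(z,\xi,q)$ is $M$-good and $\|Z\|,\|Z'\|\in[\sqrt p/2,2\sqrt p]$. Let $\mathcal U$ be its open $c_1\sqrt p$-neighborhood. For small $c_1$, Lemma 1 shows that all points of $\mathcal U$ are $2M$-good. Define the cutoff
$$\chi=\big(1-2\operatorname{dist}(\cdot,\mathcal G)/(c_1\sqrt p)\big)_+,$$
and on $\mathcal U$ the vector field
$$\eta=(\eta_1,\eta_2)=\Big(t\|Z\|\frac{x_2}{x_1}\,e_2,\ \ (1-t)\|Z'\|\frac{x_1}{x_2}\,e_1'\Big).$$
Then $\eta_1\perp Z$, $\eta_2\perp Z'$ and $\|\eta\|\asymp\sqrt p$. Lemma 1 gives $\|D\eta\|\le C$.

**Lemma 3.** *We have $\Lambda\le C$ on $\mathcal U$. Moreover, let $f=f_n$ be uniformly bounded Lipschitz functions that vanish off the support of $\chi$ and satisfy $|\langle\nabla f,\eta\rangle|+\|\nabla f\|\le\sqrt p$ almost everywhere. Then*
$$\limsup_{n\to\infty}\big|\mathbb E[\Lambda f(G)]-\mathbb Ef(G)\big|\le C,$$
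*where $C$ does not depend on the uniform bound on $f$.*

*Proof.* **Step I: the moments of $K$.** Let $J_1=a(A+a)^{-1}$, $J_2=b(W+b)^{-1}$ and $J=J_1\oplus J_2$. The matrix $S$, extended by zero, differs from $A\oplus W$ by a matrix of bounded rank. So $N^{1/2}(S+N)^{-1}N^{1/2}$ differs from $J$ by a matrix of bounded rank, and both lie between $0$ and $I$. Writing $\mu_K$ and $\sigma_K^2$ for the conditional mean and variance of $K$, we obtain on $\mathcal U$
$$\mu_K=\operatorname{tr}J+O(1),\qquad\sigma_K^2=\operatorname{tr}(J-J^2)+O(1)\ge cp.$$
The lower bound holds because $J_2-J_2^2=bW(W+b)^{-2}$.

From (3.2), $w+ah=(a+b)x_1Z/\|Z\|$ and $\eta_1=t\|Z\|h/x_1-tZ$. Similar relations hold for $g,v,\eta_2$. Along variations that fix the six scalars $\|Z\|,\|Z'\|,a,b,x_1,x_2$, they give
$$d\eta_1=(J_1-t)\,dZ,\qquad d\eta_2=\{J_2-(1-t)\}\,dZ'.$$
Hence $D\eta$ differs from $(J_1-t)\oplus\{J_2-(1-t)\}$ by a matrix of rank at most six and bounded norm. In particular,
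$$\mu_K-(p-2)=\operatorname{tr}D\eta+O(1).\tag{B.1}$$

Any Lipschitz vector field $F$ satisfies
$$\mathbb E(\langle G,F\rangle-\operatorname{div}F)^2\le\mathbb E\|F\|^2+\mathbb E\|DF\|_{\rm F}^2;$$
see [12, Proposition 1.3.1]. Apply this to $\chi(\eta_1,0)$ and to $\chi(0,\eta_2)$. It gives $\operatorname{tr}J_1=tp+O_P(\sqrt p)$ and $\operatorname{tr}J_2=(1-t)p+O_P(\sqrt p)$. In the following sum the terms $\operatorname{tr}J^2$ cancel, so
$$\sigma_K^2+\operatorname{tr}\{(D\eta)^2\}+\|\eta\|^2=p\Big\{2t(1-t)+t^2\frac{x_2^2}{x_1^2}+(1-t)^2\frac{x_1^2}{x_2^2}\Big\}+O_P(\sqrt p)=ps^2+O_P(\sqrt p).\tag{B.2}$$
By Lemma 2, $s=s_*+o_P(1)$ for a deterministic $s_*\asymp1$.

**Step II: Fourier inversion.** Let $\Psi_\nu=\mathbb E[e^{i\nu(K-p+2)/\sqrt p}\mid G]$. Since $K$ is a sum of independent Bernoulli variables,
$$|\Psi_\nu|\le\exp\{-\sigma_K^2(1-\cos(\nu/\sqrt p))\}\le e^{-c\nu^2}\qquad\text{on }\mathcal U,\text{ for }|\nu|\le\pi\sqrt p.$$
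We may take $c\le s_*^2/2$. Theorem 3.1 now gives
$$\Lambda=(1+o(1))\frac s{\sqrt{2\pi}}\int_{-\pi\sqrt p}^{\pi\sqrt p}\Psi_\nu\,d\nu\le C.\tag{B.3}$$

Put $\zeta=i\nu/\sqrt p$ and $\mathcal R_\nu=\det(I+\zeta D\eta)\,e^{-\zeta^2\|\eta\|^2/2}$. For $\nu$ in a fixed bounded interval, Taylor expansion gives, uniformly on $\mathcal U$,
$$\Psi_\nu=\exp\Big\{\frac{i\nu(\mu_K-p+2)}{\sqrt p}-\frac{\nu^2\sigma_K^2}{2p}+o(1)\Big\},$$
$$\mathcal R_\nu=\exp\Big\{\frac{i\nu\operatorname{tr}D\eta}{\sqrt p}+\frac{\nu^2[\operatorname{tr}\{(D\eta)^2\}+\|\eta\|^2]}{2p}+o(1)\Big\}.$$
Both are bounded. By (B.1) and (B.2), uniformly over such $\nu$,
$$\mathbb E\big[|\Psi_\nu-e^{-s_*^2\nu^2/2}\mathcal R_\nu|\,\mathbf 1_{\mathcal U}\big]\to0.\tag{B.4}$$

**Step III: integration by parts.** Let $\varphi$ be the standard Gaussian density, extended analytically. Since $\langle G,\eta\rangle=0$, we have $\varphi(G)\mathcal R_\nu=\varphi(G+\zeta\eta)\det(I+\zeta D\eta)$. The columns of the adjugate of a Jacobian matrix are divergence free [4, Section 8.1.4]. Therefore
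$$\partial_\zeta\big[\varphi(G+\zeta\eta)\det(I+\zeta D\eta)\big]=\operatorname{div}\big[\varphi(G+\zeta\eta)\operatorname{adj}(I+\zeta D\eta)\,\eta\big].$$
Both sides are entire in $\zeta$, so the identity holds for complex $\zeta$. Since $f$ has compact support in $\mathcal U$, we obtain for bounded $\nu$ and large $n$
$$\partial_\nu\,\mathbb E[f\mathcal R_\nu]=-\frac i{\sqrt p}\,\mathbb E\big[\mathcal R_\nu\langle\nabla f,(I+\zeta D\eta)^{-1}\eta\rangle\big].$$
Here $\|(I+\zeta D\eta)^{-1}\eta-\eta\|\le C|\nu|$. By the hypothesis on $f$ and (B.4), the derivative has modulus at most $C(1+|\nu|)e^{(s_*^2/2-c)\nu^2}+o(1)$.

Integrate from $0$, where $\mathcal R_0=1$, and use (B.4) again. For each fixed $\nu$,
$$\limsup_n\big|\mathbb E[f\Psi_\nu]-e^{-s_*^2\nu^2/2}\,\mathbb Ef\big|\le C(|\nu|+\nu^2)e^{-c\nu^2}.$$
The quantity inside the limit superior is dominated by $2\sup|f|\,e^{-c\nu^2}$. Replacing $s$ by $s_*$ in (B.3) changes $\mathbb E[\Lambda f]$ by $o(1)$. Integrating over $\nu$ and applying the reverse Fatou lemma proves the claim. ∎

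### B.4 The coupling

By Theorem 3.1 we can construct $\widehat G=(\widehat Z,\widehat Z')$ jointly with $O$ as follows. On $\mathcal E$, it has density $\Lambda\varphi$, and the solution of (A) at $\widehat G$ equals the solution of (P). Off $\mathcal E$, we set $\widehat G=0$.

Since $\|\nabla\chi\|\le C/\sqrt p$, Lemma 3 applies to $L\chi$ for every fixed $L$. Hence $\mathbb E[\Lambda\chi]-\mathbb E\chi\to0$, and Lemma 2 gives $\mathbb E\chi(\widehat G)\to1$. As $\Lambda\le C$ on $\mathcal U$,
$$\mathbb P(\widehat G\in B)\le C\,\mathbb P(G\in B)+o(1)$$
uniformly over Borel sets $B$. Therefore $\widehat G\in\mathcal G$ with probability tending to one, the estimates of Lemma 2 hold at $\widehat G$, and $\|\widehat Z\|=\sqrt p+O_P(1)$. In particular, $\|\widehat h\|=O_P(1)$.

Let $\theta=\eta/\|\eta\|$, so that $\|D\theta\|\le C/\sqrt p$ on $\mathcal U$. Let $\mathcal F_L$ be the class of $\sqrt p$-Lipschitz functions $f:\mathbb R^{2p}\to[0,L]$ with $|\langle\nabla f,\theta\rangle|\le1$ almost everywhere on $\mathcal U$. Lemma 3, applied to $\chi f/C$, shows that for each fixed $L$,
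$$\limsup_n\ \sup_{f\in\mathcal F_L}|\mathbb Ef(\widehat G)-\mathbb Ef(G)|\le C,$$
with $C$ independent of $L$. By a diagonal argument, the supremum stays bounded for some sequence $L=L_n\to\infty$ with $L_n\le\frac14\log p$. For this $L$, define
$$\mathsf d(G,G')=\sup_{f\in\mathcal F_L}|f(G)-f(G')|.$$
This is a bounded metric lying between $\min(L,\|G-G'\|)$ and $\sqrt p\,\|G-G'\|$.

Let $G\in\mathcal U$ and $f\in\mathcal F_L$. For almost every $G'$ near $G$, we have $|\langle\nabla f(G'),\theta(G)\rangle|\le1+C\|G'-G\|$. So $\mathsf d(G,G+\epsilon\theta(G))\le\epsilon+O(\epsilon^2)$. It follows that every function that is 1-Lipschitz for $\mathsf d$ belongs to $\mathcal F_L$ after adding a constant. Kantorovich–Rubinstein duality [20, Theorem 1.14] therefore gives a coupling with
$$\mathbb E\,\mathsf d(\widehat G,G)\le C.\tag{B.5}$$

To interpret (B.5), fix $G_0\in\mathcal G$, put $\theta_0=\theta(G_0)$, and let
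$$H(G)=|\langle G-G_0,\theta_0\rangle|+\sqrt p\,\|P_{\theta_0}^\perp(G-G_0)\|.$$
Where $\log(1+H)<L$, we have $\|G-G_0\|\le H\le p^{1/4}$, so the segment from $G_0$ to $G$ lies in $\mathcal U$. There,
$$\|\nabla H\|\le2\sqrt p,\qquad|\langle\nabla H,\theta\rangle|\le1+\sqrt p\,\|\theta-\theta_0\|\le1+CH.$$
Thus $C^{-1}\min\{\log(1+H),L\}$ belongs to $\mathcal F_L$, and so $\min\{\log(1+H(G)),L\}\le C\,\mathsf d(G_0,G)$.

Take $G_0=\widehat G$. Since $L\to\infty$, (B.5) gives $H(G)=O_P(1)$. The first block of $\theta$ is a multiple of $e_2$, so
$$Z=r\,e_1+\omega\,e_2+O_P(p^{-1/2}),\qquad r=\|\widehat Z\|,\quad\omega=O_P(1),\tag{B.6}$$
with the remainder measured in Euclidean norm. Here and below, the frames and scalars are those at $\widehat G$.

By (3.2), $\widehat h+\widehat w/\widehat a=(1+b/\widehat a)x_1e_1+(1-a/\widehat a)x_2e_2$. This equals $\widehat\tau(re_1+\omega e_2)/\sqrt n$ if we choose
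$$\widehat a=\frac{ax_2r+bx_1\omega}{x_2r-x_1\omega}=a_*+O_P(\delta_n),\qquad\widehat\tau=\frac{\sqrt n\,(1+b/\widehat a)x_1}r=\tau_*+O_P(\delta_n).$$
Now (B.6) gives (3.3), and (2.1) gives the first bound on $\widehat\beta$.

For any $a'>0$ with $1/a'=O_P(1)$, (3.3) can be rewritten as
$$\widehat\beta+\frac{\widehat w}{a'}=\beta_0+\frac{\widehat a\widehat\tau}{a'}\frac Z{\sqrt n}+\Big(1-\frac{\widehat a}{a'}\Big)(\widehat\beta-\beta_0)+O_P(1/n).\tag{B.7}$$
Taking $a'=a_*$ and using (2.1) gives $\|\widehat\beta-\beta^{\rm seq}\|=O_P(\delta_n)$. For later use, (3.2) also gives
$$\|\widehat w\|^2=b_*^2u_1^2+a_*^2u_2^2+O_P(\delta_n).\tag{B.8}$$
∎

## C Proof of Theorem 3.3

The first claim follows from Theorem 3.2, because $\|\beta^{\rm seq}-\beta_0\|_\infty$ has variance at most $\tau_*^2/n$ by the Poincaré inequality.

If $R$ is separable, its proximal map is also 1-Lipschitz in $\ell_\infty$. Then (2.1) and (B.7) with $a'=a_*$ give
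$$\|\widehat\beta-\beta^{\rm seq}\|_\infty=O_P(\delta_n)\big(r_n+\|\widehat\beta-\beta_0\|_\infty\big).$$
The triangle inequality and $\delta_n\to0$ finish the proof. ∎

## D Proof of Theorem 3.4

For $b>0$ put
$$a(b)=\frac1{m_1(b)}-b,\qquad t(b)=1-bm_1(b)=\frac1p\operatorname{tr}\{W(W+b)^{-1}\}.$$
The first equation in (2.2) then holds, and $a=tb/(1-t)$. The function $t$ is strictly decreasing, with $t\asymp1/(1+b)$. The function $a$ is bounded and nondecreasing. Since $m_1^2\le m_2$ and $b^2m_2\le bm_1$,
$$0\le(a+b)^2m_2(b)-1\le\frac t{1-t}.\tag{D.1}$$

### D.1 Ridge

Take $b_*=\lambda$ and $a_*=a(\lambda)$. Then $\beta^{\rm seq}-\beta_0=-\lambda m_1(\lambda)\beta_0+t_*\tau_*Z/\sqrt n$. So (2.2) holds and $u_2=\lambda m_1(\lambda)\|\beta_0\|\asymp1$. Equation (2.3) says that $t_*\tau_*=\tau_\lambda$, which is of order one. Theorem 3.3 now gives (b).

### D.2 Lasso

For $\tau>0$, put $\mu_j=\sqrt n\beta_{0,j}/\tau$, so that $p^{-1}\sum_j\mu_j^2\le C/\tau^2$. In units of the noise, the proximal map is soft thresholding $T_\vartheta$ at level $\vartheta=\lambda/(a(b)\tau)$. By Stein's lemma, the second equation in (2.2) reads
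$$\frac1p\sum_j\mathbb P(|\mu_j+Z_j|>\vartheta)=t(b).\tag{D.2}$$
The left side is nondecreasing in $b$, and it exceeds the right side for large $b$. As $b\downarrow0$ there are two cases. Either $t\to1$ while the left side stays below one, or $a\to0$ and the left side tends to zero. So (D.2) has a unique solution $b(\tau)$, which is continuous in $\tau$. We show that the two sides of (2.3) cross along this curve.

**Small $\tau$.** We have $u_1^2\le C\tau^2/(1+b)^2$, while the right side of (2.3) is at least $c/(1+b)^2$. So the left side is the smaller one at some constant $\tau_0>0$.

**Bounds for $\tau\ge\tau_0$.** If $b\ge1$, then $a\ge c$ and hence $\vartheta\le C$. By (D.2), $t\ge\mathbb P(|Z_1|>\vartheta)\ge c$, so $b\le C$. Thus $t\ge c$ in all cases. Markov's inequality in (D.2) then gives $\vartheta\le C$. At least half of the $\mu_j$ are bounded by a constant, so (D.2) also gives $1-t\asymp\vartheta$. Consequently
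$$b=a(1-t)/t\asymp a\vartheta\asymp1/\tau.$$

**Large $\tau$.** The first term on the right of (2.3) is at most $\|\boldsymbol\varepsilon\|^2/(4nb)\le C\tau$. By (D.1), the second is at most $\mathcal Q\,u_1^2$, where
$$\mathcal Q=\frac{p^{-1}\sum_j\mathbb E\{T_\vartheta(\mu_j+Z_j)-\mu_j-tZ_j\}^2}{t(1-t)}.$$
The expression in braces is bounded in absolute value by $\vartheta+(1-t)|Z_j|$. So $\mathcal Q\le C\vartheta\le1/2$ when $\vartheta$ is below a small constant $\vartheta_0$.

For $\vartheta\in[\vartheta_0,C]$, replacing every $\mu_j$ by zero changes $t$ and $\mathcal Q$ by $O(1/\tau)$. After this replacement,
$$\mathcal Q=\frac{\mathbb ET_\vartheta(Z_1)^2-t^2}{t-t^2}.$$
The Poincaré inequality is strict for non-affine functions, so $\mathbb ET_\vartheta(Z_1)^2<\mathbb ET_\vartheta'(Z_1)^2=t$. By compactness, $\mathcal Q\le1-c$ for all large $\tau$. Since $u_1^2\asymp\tau^2$, the left side of (2.3) is the larger one at some constant $\tau_1$.

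**Conclusion.** The intermediate value theorem gives an exact solution with $\tau_*\in[\tau_0,\tau_1]$. Then $b_*$, $a_*$ and $\vartheta$ are of order one, and $u_2\le C$. Also $u_2\ge c$, because $T_\vartheta$ is not affine and half of the $\mu_j$ are bounded. So Assumption 2 holds.

Finally, $\|\beta^{\rm seq}-\beta_0-\tau_*Z/\sqrt n\|_\infty\le\lambda/(a_*\sqrt n)$ and $\mathbb E\|Z\|_\infty=\sqrt{2\log p}+o(1)$. Theorem 3.3 gives (a). ∎

## E Proof of Theorem 3.5

Consider the function
$$b\longmapsto\|(W+b)^{-1}q\|^2-\sigma^2\gamma_n\{m_1(b)-bm_2(b)\}.$$
It and its derivative are centered quadratic forms in $\boldsymbol\varepsilon$, with variance $O(1/n)$ uniformly on compact subsets of $(0,\infty)$. So its supremum over any such set is $O_P(n^{-1/2})$. Similarly, $\|q\|^2=\sigma^2\operatorname{tr}W/n+o_P(1)$ and $\|\boldsymbol\varepsilon\|^2/n\to\sigma^2$ in probability.

It therefore suffices to prove the theorem along any deterministic sequence $\boldsymbol\varepsilon$ for which Assumption 1(ii) holds and the function above is at most $n^{-1/3}$ in absolute value at $b_*$. Here $(a_*,b_*,\tau_*)$ is the exact solution from Appendix D.

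By Theorem 3.4(a), $\|\widehat\beta-\beta_0\|_\infty=O_P(r_n)$. So (B.7) gives
$$\big\|\widehat\beta+\widehat w/a_*-\beta_0-\tau_*Z/\sqrt n\big\|_\infty=O_P(\sqrt{\log p}/n).$$
By (2.1), $\widehat\beta_j\ne0$ exactly when $|\widehat\beta_j+\widehat w_j/a_*|>\lambda/(a_*\sqrt n)$. With probability tending to one, $\|\widehat\beta\|_0$ therefore lies between the two counts
$$\#\{j:|\mu_j+Z_j|>\vartheta\pm n^{-1/3}\}.$$
By (D.2) and Chebyshev's inequality, $\check t=t_*+O_P(n^{-1/3})$.

The derivative of $t(b)$ is bounded away from zero near $b_*$. So $\check b$ exists with probability tending to one, and $\check b-b_*$ and $\check a-a_*$ are $O_P(n^{-1/3})$. Eliminating $u_2^2$ between (2.3) and (B.8) gives $\check\tau=\tau_*+O_P(n^{-1/3})$.

Applying (B.7) with $a'=\check a$ now yields
$$\big\|\sqrt n(\widehat\beta+\widehat w/\check a-\beta_0)/\check\tau-Z\big\|_\infty=O_P(n^{-1/3}\sqrt{\log p})=o_P(1/\sqrt{\log p}).$$
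After centering, $\sqrt{2\log p}\,\|Z\|_\infty$ converges to the Gumbel law, whose distribution function is continuous. A perturbation of size $o_P(1/\sqrt{\log p})$ therefore changes the distribution function of $\|Z\|_\infty$ by $o(1)$ uniformly. Since $\mathbb P(\|Z\|_\infty\le x)=\{2\Phi(x)-1\}^p$, the theorem follows. ∎
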